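\documentclass[11pt,a4paper]{article}

\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathbf{W}}

\begin{document}
\title{Global Network Consensus in the Wasserstein Space\\ of a Compact Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus by iterated local Wasserstein barycenters is studied for probability measures on a closed Riemannian manifold. Point-valued agents on such a manifold can be trapped forever in twisted states. We prove that if the Ricci curvature is positive and at least one agent starts with a density, then all agents converge to a common measure, however they are placed initially, under a weak time-varying connectivity condition. This covers spheres, rotation groups and Grassmann manifolds of dimension at least two. For real-analytic metrics of nonnegative Ricci curvature, including Ricci-flat ones, such agents synchronize on all uniformly connected networks if and only if the fundamental group is finite. We also determine the order of the synchronization time on a ring, prove global exponential convergence on the circle for densities bounded above and below, and show on $SO(3)$ that measures of any dimension below three can fail to synchronize.
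\end{abstract}

\section{Introduction}

In a network consensus problem each agent repeatedly replaces its state by an average of the states it can see, and one asks whether all states approach a common value. For states in Euclidean space the answer depends only on the network. Phases, headings, attitudes and subspaces lie on compact manifolds, and there connectivity is not enough. Agents spaced evenly along a closed geodesic, each listening to its two neighbours, never move. On the rotation group $SO(3)$ such a \emph{twisted state} survives small perturbations. This paper asks what becomes of this obstruction when each agent holds a probability measure on the manifold and averages by optimal transport.

\subsection{Background}

Euclidean consensus over time-varying networks is well understood \cite{jadbabaie,moreau,lorenz,touri}. For consensus on manifolds see the survey \cite{sepulchre}, and for twisted states on the circle see \cite{wiley}. Intrinsic averaging converges when the agents start close together \cite{tron13}. On spheres of dimension at least two, gradient protocols converge from almost every initial state on fixed connected undirected networks \cite{markdahl18}, but almost-global convergence can fail on directed ones \cite{sidorenko}. Markdahl \cite{markdahl21} showed that the standard gradient protocols are multistable on suitable networks whenever the manifold is not simply connected, as is the case for $SO(3)$. Known remedies include reshaping the cost, which gives almost-global convergence on fixed undirected networks \cite{tron12}, and running a linear protocol on auxiliary variables in an ambient vector space \cite{sarlette}.

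Bishop and Doucet \cite{bishop} introduced the protocol in which every agent moves to the Wasserstein barycenter \cite{agueh} of its neighbours' measures. They treated the real line, and pointed to positive curvature of the Wasserstein space as the difficulty in going further. Related pairwise and continuous-time models appear in \cite{cisneros,borghi}. The closest result to ours is due to Jung and Jung \cite{jung}, who proved consensus for absolutely continuous measures on $\R^m$ over uniformly connected undirected networks. They apply the Jensen inequality of Kim and Pass \cite{kimpass} to the second moment and to integrals of other convex functions. On a closed manifold every convex function is constant, and we will see that the conclusion itself can fail.

\subsection{Contributions}

We show that the unmodified Bishop--Doucet protocol converges globally on every closed manifold of positive Ricci curvature, provided a single agent starts with a density (Theorem \ref{thm:positive}). That density may be arbitrarily concentrated and may have infinite entropy. The other agents may start at points. We then settle which analytic manifolds of nonnegative Ricci curvature synchronize (Theorem \ref{thm:topology}). They are those with finite fundamental group. Thus finite fundamental groups, which obstruct point-valued agents, do not obstruct agents with densities.

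The analytic starting point is the Jacobian calculus of \cite{cms} and the balance conditions for barycenters in \cite{kimpass}. Under positive curvature and finite entropy, these already show that disagreement dissipates entropy; see \cite{lavenant} for a related subharmonicity principle. We use a pointwise form of this dissipation along a particle traced backwards through the network. The link between iterated barycenters and martingales is classical, see e.g.\ \cite{sturm}. Here it removes all integrability assumptions and yields a single limit. When the Ricci curvature is only nonnegative, the Jensen inequality gives no strict decrease. We replace it by a rigidity result, Lemma \ref{lem:rigid}, which shows that persistent transport with vanishing dissipation forces a Euclidean factor in the universal cover.

\subsection{Paper Organization}

Section \ref{sec:main} states and proves the two theorems. Section \ref{sec:special} treats convergence speeds, the circle and singular measures, and gives examples showing the role of each hypothesis. Section \ref{sec:discussion} discusses applications, and Section \ref{sec:conclusion} lists what remains open.

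\subsection{Notation and Conventions}

The agents are $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and time is $t=0,1,\dots$. The weight matrices $\W(t)=[w_{ij}(t)]$ are row-stochastic with positive diagonal, and all nonzero weights are at least some fixed $\alpha>0$. (Some such bound is needed already for two points on a line.) The graph $\mathcal G(t)$ has an edge $(i,j)$ when $w_{ij}(t)>0$, and $\mathcal N_i(t)=\{j:w_{ij}(t)>0\}$. We use two connectivity conditions, the first being that of \cite{moreau,bishop}.
\begin{itemize}
\item[(C1)] Each $\mathcal G(t)$ is undirected, and $\bigcup_{t\ge t_0}\mathcal G(t)$ is connected for every $t_0$.
\item[(C2)] There is $B$ such that $\bigcup_{t_0\le t<t_0+B}\mathcal G(t)$ is strongly connected for every $t_0$.
\end{itemize}
Neither requires symmetric weights. Put $\Phi(t,s)=\W(t-1)\cdots\W(s)$. The \emph{ring} is the fixed network with $n\geq3$ and $w_{ij}=1/3$ for $j\in\{i-1,i,i+1\}$ modulo $n$.

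Throughout, $M$ is a compact connected Riemannian manifold without boundary, of dimension $m$ and with distance $d$. Densities and absolute continuity refer to its volume, normalized to have mass one. For $v\in T_xM$ let $\gamma_v(s)=\exp_x(sv)$. Let $R_v(s)$ be the symmetric matrix of $J\mapsto R(J,\dot\gamma_v(s))\dot\gamma_v(s)$ in a parallel orthonormal frame, so that $\tr R_v=\Ric(\dot\gamma_v,\dot\gamma_v)$. For matrices, $|\cdot|$ is the Frobenius norm.

\section{Consensus in the Wasserstein Space of a Compact Manifold}
\label{sec:main}

Let $\mathfrak U(M)$ be the set of Borel probability measures on $M$. The squared Wasserstein distance $\ell_2(\mu,\nu)^2$ is the least mean of $d(x,y)^2$ over all couplings of $\mu$ and $\nu$. We use the following known results.
\begin{enumerate}
\item[(F1)] The space $(\mathfrak U(M),\ell_2)$ is compact and carries the weak topology. Weak limits of optimal couplings are optimal \cite{villani}.
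\item[(F2)] If $\mu$ is absolutely continuous, the optimal coupling to $\nu$ is unique and is induced by a map $T(x)=\exp_x\nabla u(x)$ with $u$ semiconvex. For $\mu$-a.e.\ $x$, the curve $\gamma_{\nabla u(x)}$ is the only minimizing geodesic from $x$ to $T(x)$. The gradient of a semiconvex function is differentiable a.e., with symmetric derivative $\nabla^2u$ \cite{mccann,cms}.
\item[(F3)] Suppose $\mu,\nu$ have densities $\rho,\sigma$. For $\mu$-a.e.\ $x$, the solution of
\[
A''+R_{\nabla u(x)}A=0,\qquad A(0)=I,\qquad A'(0)=\nabla^2u(x)
\]
has $\det A>0$ on $[0,1]$, and $\rho(x)=\sigma(T(x))\det A(1)$; see \cite{cms} and \cite[Chapters 11 and 14]{villani}.
\item[(F4)] Given finitely many measures $\mu_j$ and positive weights $w_j$ of sum one, $\eta\mapsto\sum_jw_j\ell_2(\eta,\mu_j)^2$ has a minimizer, called a barycenter. If some $\mu_j$ is absolutely continuous, the barycenter is unique and absolutely continuous \cite[Theorems 3.1 and 5.1]{kimpass}; see also \cite{ma}.
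\end{enumerate}

The protocol of \cite{bishop}, written on $M$, is
\begin{equation}\label{update}
\boxed{\mu_i(t+1)\in\argmin_{\eta\in\mathfrak U(M)}\ \sum_{j\in\mathcal N_i(t)}w_{ij}(t)\,\ell_2(\eta,\mu_j(t))^2}
\end{equation}
where any minimizer may be chosen if there are several. The agents \emph{synchronize} if $\ell_2(\mu_i(t),\mu_j(t))\to0$ for all $i,j$.

\subsection{Main Results}

\begin{theorem}\label{thm:positive}
Let $M$ have positive Ricci curvature and let the network satisfy (C1) or (C2). If at least one initial measure $\mu_i(0)$ is absolutely continuous, then there is an absolutely continuous $\mu^*\in\mathfrak U(M)$ such that
\[
\lim_{t\to\infty}\ell_2(\mu_i(t),\mu^*)=0\qquad\text{for all }i\in\mathcal V.
\]
\end{theorem}

\begin{theorem}\label{thm:topology}
Let $M$ and its metric be real-analytic, with $\Ric\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The fundamental group $\pi_1(M)$ is finite.
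\item[(b)] On every network satisfying (C2), the agents synchronize whenever at least one initial measure is absolutely continuous.
\item[(c)] On every ring, each equilibrium of \eqref{update} consisting of smooth densities is a consensus state.
\end{enumerate}
\end{theorem}

Einstein metrics are analytic \cite{besse}. Hence Theorem \ref{thm:topology} gives synchronization on a Ricci-flat K3 surface and its failure on a flat torus, although the Ricci tensor vanishes on both. For the usual state spaces of control theory the two theorems combine as follows.

\begin{corollary}\label{cor:homogeneous}
Let $M$ be a compact normal homogeneous space, for example a compact connected Lie group with a bi-invariant metric. The conclusion of Theorem \ref{thm:positive} holds for all networks and initial measures allowed there if and only if $\pi_1(M)$ is finite.
\end{corollary}

Indeed, such metrics are analytic and nonnegatively curved, and their Ricci curvature is positive when $\pi_1(M)$ is finite \cite{berestovskii}.

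\subsection{Proof of the Main Results}

Lemmas \ref{lem:network}--\ref{lem:criterion} describe the dynamics, and Lemmas \ref{lem:rigid} and \ref{lem:loop} supply the geometry. The first is standard \cite{lorenz,touri}.

\begin{lemma}\label{lem:network}
Under (C1) or (C2) there are probability vectors $p(s)$ and $p_*>0$ such that
\[
\lim_{t\to\infty}\Phi_{ij}(t,s)=p_j(s)\ge p_*,\qquad p(s)^\top=p(s+1)^\top\W(s).
\]
Under (C2), all entries of $\Phi(s+(n-1)B,s)$ are positive.
\end{lemma}

\begin{proof}
The support of a column of $\Phi(t,s)$ is nondecreasing in $t$ and eventually equals $\mathcal V$. Under (C2) it grows in every $B$ steps until it is full, so the entries of $\Phi(s+(n-1)B,s)$ are at least $p_*=\alpha^{(n-1)B}$. Under (C1), if the support does not grow at some step, no edge joins it to its complement, and the least positive entry does not decrease. At each of the at most $n-1$ other steps this entry is multiplied by at least $\alpha$. So the entries are eventually at least $p_*=\alpha^{n-1}$. A stochastic matrix with entries at least $p_*$ contracts the oscillation of a vector by the factor $1-np_*$. Applying this to successive blocks shows that each column converges to a constant. The recursion follows from $\Phi(t,s)=\Phi(t,s+1)\W(s)$.
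\end{proof}

In the setting of (F3), put $U=A'A^{-1}$. This matrix is symmetric, since $A^\top A'-A'^\top A$ is constant and vanishes at $0$. With $v=\nabla u(x)$ it solves
\begin{equation}\label{riccati}
U'+U^2+R_v=0.
\end{equation}
Define the \emph{dissipation} of the transport at $x$ by
\begin{equation}\label{dissipation}
\Delta(x)=\int_0^1(1-s)^2\Big(\tfrac12|U(s)|^2+\tr R_v(s)\Big)\,ds .
\end{equation}

\begin{lemma}\label{lem:jacobian}
Suppose $\Ric\ge K\ge0$ and put $\beta=1/(2m)$. Let $\bar\mu$, with density $\bar\rho$, be the barycenter of measures $\mu_j$ with densities $\rho_j$ and weights $w_j$. Let $T_j=\exp v_j$, with $v_j=\nabla u_j$, be the optimal map from $\bar\mu$ to $\mu_j$, and let $\Delta_j$ be its dissipation. Then, $\bar\mu$-a.e.,
\begin{gather}
\sum_jw_jv_j=0,\qquad \sum_jw_j\nabla^2u_j=0,\label{balance}\\
\sum_jw_j\,\rho_j(T_j)^{-\beta}\le\bar\rho^{\,-\beta}\Big(1-\beta\sum_jw_j\Delta_j\Big),\label{power}\\
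\sum_jw_j\log\rho_j(T_j)\ge\log\bar\rho+\frac K2\sum_jw_j|v_j|^2.\label{log}
\end{gather}
\end{lemma}

\begin{proof}
Let $\xi=\sum_jw_jv_j$. The squared distance is uniformly semiconcave, so replacing $\bar\mu$ by $(\exp\varepsilon\xi)_\#\bar\mu$ changes the barycenter cost by at most $(-2\varepsilon+C\varepsilon^2)\int|\xi|^2d\bar\mu$. Hence $\xi=0$ holds $\bar\mu$-a.e. The derivative of $\xi$ vanishes at every density point of $\{\xi=0\}$ where it exists. This proves \eqref{balance}.

Fix $j$ and drop the index. We have $(\log\det A)'=\tr U$, and \eqref{riccati} gives
\[
(\log\det A)''=-|U|^2-\tr R_v .
\]
Thus $\log\det A(1)\le\tr\nabla^2u-K|v|^2/2$, and \eqref{log} follows from (F3) and \eqref{balance}. Since $(\tr U)^2\le m|U|^2$, the function $z=(\det A)^\beta$ satisfies
\[
z''\le-\beta z\big(\tfrac12|U|^2+\tr R_v\big)\le0 .
\]
It is positive and concave with $z(0)=1$, so $z(s)\ge1-s$. Taylor's formula gives
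\[
z(1)=1+\beta\tr\nabla^2u+\int_0^1(1-s)z''(s)\,ds\le1+\beta\tr\nabla^2u-\beta\Delta .
\]
By (F3), $\rho_j(T_j)^{-\beta}=\bar\rho^{\,-\beta}z_j(1)$. Summing and using \eqref{balance} proves \eqref{power}.
\end{proof}

Assume from now on that (C1) or (C2) holds and that some $\mu_j(0)$ is absolutely continuous. By (F4), $\mu_i(t)$ is absolutely continuous once $\Phi_{ij}(t,0)>0$. By Lemma \ref{lem:network} we may shift the time origin and suppose that every $\mu_i(t)$ has a density $\rho_{i,t}$. For $j\in\mathcal N_i(t)$, let $\exp v_{ij}^t$ be the optimal map from $\mu_i(t+1)$ to $\mu_j(t)$, and let $\Delta_{ij}^t$ be its dissipation.

We trace a particle backwards in time. If it is held by agent $I_{t+1}=i$ at position $X_{t+1}$, choose $I_t=j$ with probability $w_{ij}(t)$ and set
\[
V_t=v_{ij}^t(X_{t+1}),\qquad X_t=\exp V_t,\qquad D_t=\Delta_{ij}^t(X_{t+1}).
\]
By the recursion for $p(t)$, these transitions are consistent with the marginals
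\[
\mathbb P(I_t=i,\ X_t\in\cdot\,)=p_i(t)\,\mu_i(t).
\]
Kolmogorov's extension theorem gives a process $(I_t,X_t)_{t\ge0}$ that is Markov in reversed time. The $\sigma$-fields $\F_t=\sigma((I_s,X_s):s\ge t)$ decrease with $t$, and \eqref{balance} says that $\E[V_t\mid\F_{t+1}]=0$ in $T_{X_{t+1}}M$. Put
\[
Y_t=\rho_{I_t,t}(X_t)^{-\beta}.
\]

\begin{lemma}\label{lem:particle}
Suppose $\Ric\ge0$. Then $\sum_t\E[Y_{t+1}D_t]\le1/\beta$. Almost surely, both $\sum_tD_t$ and $\sum_t\E[D_t\mid\F_{t+1}]$ are finite. Every limit point of each sequence $\mu_i(t)$ is absolutely continuous.
\end{lemma}

\begin{proof}
We have $0<Y_t<\infty$ a.s., and $\E Y_t=\sum_ip_i(t)\int\rho_{i,t}^{1-\beta}\le1$ by Jensen's inequality. Inequality \eqref{power} reads
\[
\E[Y_t\mid\F_{t+1}]+\beta Y_{t+1}\E[D_t\mid\F_{t+1}]\le Y_{t+1}.
\]
Taking expectations and summing gives the first claim. Iterating gives $Y_t\ge\E[Y_0\mid\F_t]$. By the reversed martingale theorem the right side converges a.s.\ to $\E[Y_0\mid\bigcap_t\F_t]$, which is positive a.s. Hence $Y_*=\inf_tY_t>0$ a.s., and the second claim follows from the first. Finally,
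\[
p_*\int_{\{\rho_{i,t}>a\}}\rho_{i,t}\le\mathbb P(Y_*<a^{-\beta})\longrightarrow0\qquad(a\to\infty),
\]
uniformly in $i$ and $t$. So the densities are uniformly integrable, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:criterion}
Suppose $\Ric\geq0$, and let $q_t=\E[\,|V_t|^2\mid\F_{t+1}]$. If $\sum_tq_t<\infty$ a.s., then all $\mu_i(t)$ converge to a common limit.
\end{lemma}

\begin{proof}
Let $\chi_t$ be the indicator of the event $\sum_{s\ge t}q_s\le1$. It is $\F_{t+1}$-measurable, nondecreasing in $t$, and a.s.\ eventually equal to $1$. Moreover $\sum_t\chi_tq_t\le1$, so $\sum_t\E[\chi_t|V_t|^2]\le1$.

For $f\in C^2(M)$ write
\[
f(X_t)-f(X_{t+1})=df(V_t)+r_t,\qquad |r_t|\le C_f|V_t|^2 .
\]
The variable $\chi_t\,df(V_t)$ is $\F_t$-measurable and has mean zero given $\F_{t+1}$. These variables are therefore orthogonal, and their sum converges in $L^2$. The sum of the $\chi_tr_t$ converges in $L^1$. Since $f$ is bounded and $\mathbb P(\chi_s=0)\to0$, it follows that
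\[
\varepsilon_s:=\sup_{t\ge s}\E|f(X_t)-f(X_s)|\longrightarrow0 .
\]
Given $I_t=i$, the law of $X_t$ is $\mu_i(t)$ and the law of $X_s$ is $\sum_j\Phi_{ij}(t,s)\mu_j(s)$. Hence
\[
\Big|\int f\,d\mu_i(t)-\sum_j\Phi_{ij}(t,s)\int f\,d\mu_j(s)\Big|\le\frac{\varepsilon_s}{p_*}.
\]
As $t\to\infty$ the sum tends to $\E f(X_s)$. Letting $s\to\infty$ shows that $\int f\,d\mu_i(t)$ has a limit independent of $i$. Now use (F1) and the density of $C^2(M)$ in $C(M)$.
\end{proof}

When the Ricci curvature can vanish, the relevant velocities are those along which the whole Jacobi operator vanishes:
\[
Z=\{v\in TM:R_v(s)=0\text{ for all }s\in\R\}.
\]
The next lemma needs no sign condition on the curvature.

\begin{lemma}\label{lem:rigid}
Let $M$ and its metric be analytic. Suppose a semiconvex function $u$ satisfies $0\ne\nabla u(x)\in Z$ on a set of positive volume. Then the universal cover of $M$ has a nontrivial Euclidean factor.
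\end{lemma}

We use standard properties of relatively compact subanalytic sets \cite{bierstone,dries}. The class is closed under Boolean operations and under first-order definitions involving analytic data on compact sets, such as conditions on tangent spaces. If $\Sigma$ is such a set of dimension $k$, the set $\Sigma^\circ$ of points near which $\Sigma$ is an embedded analytic $k$-manifold is subanalytic, and $\dim(\Sigma\setminus\Sigma^\circ)<k$. The manifold $\Sigma^\circ$ has finite $k$-volume, by the Cauchy--Crofton formula and uniform finiteness. Every $k$-dimensional subanalytic subset of $\Sigma^\circ$ has nonempty relative interior.

\begin{proof}
Let $g^s$ be the geodesic flow and $F(v)=|R_v(0)|^2$. By analyticity, $Z$ is the zero set of the analytic function $\int_0^1F\circ g^s\,ds$. Call $\Sigma\subset Z$ \emph{admissible} if it is relatively compact, subanalytic, flow-invariant and disjoint from the zero section, and $\{x:\nabla u(x)\in\Sigma\}$ has positive volume. The set $Z\cap\{a\le|v|\le b\}$ is admissible for suitable $0<a<b$. Take an admissible $\Sigma$ of least dimension $k$. Both $\Sigma^\circ$ and $\Sigma\setminus\Sigma^\circ$ are invariant, and the latter is not admissible. So we may replace $\Sigma$ by the manifold $\Sigma^\circ$.

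\emph{Step 1: tangent spaces of $\Sigma$.} Split $T_v(TM)$ into horizontal and vertical parts $(J,J')$, and give $TM$ the Sasaki metric. For $v\in Z$ the Jacobi equation is $J''=0$. So in parallel frames $dg^s=I+sN$, where $N(J,J')=(J',0)$. Let $\omega_v$ be a unit $k$-vector spanning $T_v\Sigma$. Since $g^s$ is a diffeomorphism of $\Sigma$,
\[
\int_\Sigma\big|\Lambda^k(I+sN)\,\omega_v\big|\,dv=\mathrm{vol}_k(\Sigma)<\infty\qquad\text{for all }s .
\]
The integrand is the norm of a polynomial in $s$. By Fatou's lemma as $s\to\infty$, this polynomial is constant for a.e.\ $v$. For such $v$, and then by continuity for all $v\in\Sigma$,
\begin{equation}\label{nilpotent}
N(T_v\Sigma)\subset T_v\Sigma .
\end{equation}

\emph{Step 2: horizontal tangency.} Let $x$ be a point of $\{\nabla u\in\Sigma\}$ which is a density point of this set and at which $S=\nabla^2u(x)$ exists. Put $v=\nabla u(x)$. Then $(J,SJ)\in T_v\Sigma$ for all $J\in T_xM$. This gives $(J,0)\in T_v\Sigma$ for $J\in\ker S$, and \eqref{nilpotent} gives the same for $J$ in the range of $S$. As $S$ is symmetric, $T_v\Sigma$ contains the whole horizontal space.

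Let $\Sigma'$ be the set of all $v\in\Sigma$ with this last property. It is subanalytic. It is invariant because $I+sN$ fixes horizontal vectors. We have just shown that it is admissible, so it has dimension $k$ and contains a nonempty open subset $O$ of $\Sigma$.

\emph{Step 3: holonomy.} Fix $v\in O$, based at $x$. Horizontal vector fields are tangent to $O$, so parallel transport along sufficiently short curves keeps $v$ in $O$, where $F=0$. Encode a broken geodesic with $r$ segments starting at $x$ by its segment velocities, transported back to $x$. The value of $F$ on the parallel translate of $v$ is then an analytic function on $(T_xM)^r$. It vanishes near the origin, hence everywhere. By approximation, $F$ vanishes on the translate of $v$ along every piecewise smooth curve.

Lift $v$ to the universal cover and take the de Rham decomposition. If there is no Euclidean factor, $v$ has a nonzero component $v_1$ in an irreducible nonflat factor $M_1$, and $R(\cdot,w)w=0$ for every parallel translate $w$ of $v_1$. By the Berger--Simons theorem \cite{simons}, either the holonomy group of $M_1$ is transitive on unit vectors or $M_1$ is symmetric. In the first case all sectional curvatures of $M_1$ vanish, a contradiction. In the second, $M_1$ is Einstein with nonzero constant \cite[Chapter 7]{besse}, which contradicts $\Ric(v_1,v_1)=0$.
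\end{proof}

Conversely, a Euclidean factor produces a closed geodesic of densities. The issue is that deck transformations may rotate the compact factor and reflect the Euclidean one, creating shortcuts for the transport.

\begin{lemma}\label{lem:loop}
Suppose $\Ric\ge0$ and $\pi_1(M)$ is infinite. There are measures $\nu_s$, $s\in\R$, with smooth densities, and a constant $\lambda>0$, such that $\nu_{s+1}=\nu_s$ and $\ell_2(\nu_s,\nu_{s'})=\lambda|s-s'|$ whenever $|s-s'|$ is sufficiently small.
\end{lemma}

\begin{proof}
By Cheeger and Gromoll \cite{cheeger}, the universal cover is $M_0\times\R^k$ with $M_0$ compact and $k\ge1$. Elements of the deck group $\Gamma$ are pairs of isometries $h=(h_0,h_1)$, and $h\mapsto h_1$ has finite kernel and crystallographic image. Thus $\Gamma$ has a normal subgroup $L\cong\mathbb Z^k$ of finite index that acts on $\R^k$ as a lattice of translations. We identify $L$ with this lattice. After replacing $L$ by an integer multiple, the closure $\mathbb T$ of $\{h_0:h\in L\}$ in the isometry group of $M_0$ is a torus, possibly trivial. Every $h_0$ normalizes $\mathbb T$ and so permutes its orbits. Fix an orbit $\mathcal O=\mathbb Tc$ and let $\Gamma_{\mathcal O}=\{h:h_0\mathcal O=\mathcal O\}$.

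We claim that for $h\in\Gamma_{\mathcal O}$ the linear part $Q$ of $h_1$ has eigenvalue $1$. Suppose not. Then $h_1$ has a fixed point, and $(Q-I)L$ has finite index in $L$. Conjugation by $h$ acts on $L$ as $Q$. So the endomorphism $\theta\mapsto h_0\theta h_0^{-1}\theta^{-1}$ of $\mathbb T$ has closed image of finite index, and is therefore onto. Write $h_0c=\theta_0c$ and choose $\theta$ with image $\theta_0^{-1}$. Then $h_0\theta c=\theta c$. Thus the nontrivial deck transformation $h$ has a fixed point, which is impossible.

Now consider those $h\in\Gamma_{\mathcal O}$ for which $h_1$ is a reflection in a hyperplane. A product of $k$ linear reflections with independent normals fixes no nonzero vector. By the claim, the normals of these hyperplanes do not span $\R^k$. The linear parts preserve $L$, so their common fixed space is rational and contains some $\tau\in L\setminus\{0\}$. If $h\in\Gamma_{\mathcal O}$ and $h_1\ne\mathrm{id}$, the fixed set of $h_1$ is empty, or has codimension at least two, or is a hyperplane parallel to $\tau$. Hence some line $y_0+\R\tau$ misses all these countably many sets.

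Put $\Omega_s=\mathcal O\times\{y_0+s\tau\}$. By construction $h\Omega_s\cap\Omega_s=\emptyset$ for every $h\in\Gamma$ with $h_1\ne\mathrm{id}$. By proper discontinuity, compactness and periodicity in $s$, all these pairs of sets are at distance at least $6r$ for some $r>0$. Let $\sigma_0$ be a smooth $\mathbb T$-invariant probability density supported within $r$ of $\Omega_0$. Let $\sigma_s$ be its translate by $s\tau$ in the Euclidean factor, and let $\nu_s$ be the projection of $\sigma_s$ to $M$. The deck transformation $\tau\in L$ carries $\sigma_s$ to $\sigma_{s+1}$, so $\nu_{s+1}=\nu_s$.

Let $|s-s'|\,|\tau|\le r$, and take $(x,y)$ and $(x',y')$ in the supports of $\sigma_s$ and $\sigma_{s'}$. Then $|y-y'|\le3r$. The distance from $(x,y)$ to $h(x',y')$ is at least $3r$ if $h_1\ne\mathrm{id}$, and at least $|y-y'|$ otherwise. So the projected points are at distance at least $|y-y'|$. Every coupling of $\nu_s,\nu_{s'}$ lifts, by disintegration, to a coupling of $\sigma_s,\sigma_{s'}$, under which $y-y'$ has mean $(s-s')\tau$. Hence $\ell_2(\nu_s,\nu_{s'})\ge|\tau|\,|s-s'|$. Translation attains this bound.
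\end{proof}

The theorems now follow.

\begin{proof}[Proof of Theorem \ref{thm:positive}]
By compactness $\Ric\ge K$ for some $K>0$, and \eqref{dissipation} gives $D_t\ge K|V_t|^2/3$. Lemma \ref{lem:particle} therefore verifies the hypothesis of Lemma \ref{lem:criterion}. It also shows that the common limit is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:topology}]
(a)$\Rightarrow$(b). By Lemma \ref{lem:particle}, $D_t\to0$ a.s. Fix such a sample path, and suppose $V_t\to v$ along a subsequence. By \eqref{dissipation} the corresponding matrices $U$ tend to zero in $L^2[0,\frac12]$. By \eqref{riccati}, $R_{V_t}\to0$ as distributions on $(0,\frac12)$. In converging frames we also have $R_{V_t}\to R_v$ uniformly. So $R_v$ vanishes on $[0,\frac12]$, and $v\in Z$ by analyticity. Since $|V_t|$ is bounded by the diameter of $M$, the distance from $V_t$ to $Z$ tends to zero a.s.

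We claim that
\begin{equation}\label{local}
\max_{i\in\mathcal V}\ \max_{j\in\mathcal N_i(t)}\ \ell_2(\mu_i(t+1),\mu_j(t))\longrightarrow0 .
\end{equation}
Otherwise there are $i,j$ and infinitely many times at which $j\in\mathcal N_i(t)$ and this distance is at least some $\varepsilon>0$. At these times the event $\{I_{t+1}=i,\ I_t=j\}$ has probability at least $\alpha p_*$, and conditionally on it $V_t$ has law $(v_{ij}^t)_\#\mu_i(t+1)$. Let $\vartheta$ be a weak limit point of these laws. It is concentrated on vectors $v\in Z$ for which $\gamma_v$ is minimizing on $[0,1]$, and $\int|v|^2d\vartheta\ge\varepsilon^2$.

By (F1), the endpoints of these geodesics form an optimal coupling. Its first marginal $\mu$ is absolutely continuous by Lemma \ref{lem:particle}. By (F2), $\vartheta=(\nabla u)_\#\mu$ for a semiconvex $u$. So $0\ne\nabla u\in Z$ on a set of positive volume, and by Lemma \ref{lem:rigid} the universal cover is noncompact. This contradicts (a) and proves \eqref{local}.

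By the last part of Lemma \ref{lem:network}, $\mu_1(t+(n-1)B)$ is joined to every $\mu_j(t)$ by a chain of $(n-1)B$ pairs of the kind in \eqref{local}. The triangle inequality gives (b).

(b)$\Rightarrow$(c) holds because rings satisfy (C2).

(c)$\Rightarrow$(a). If $\pi_1(M)$ is infinite, take $\mu_i=\nu_{i/n}$ from Lemma \ref{lem:loop}, with $n$ large. For every $\eta$,
\[
\ell_2(\eta,\mu_{i-1})^2+\ell_2(\eta,\mu_{i+1})^2\ge\tfrac12\ell_2(\mu_{i-1},\mu_{i+1})^2=2\lambda^2/n^2,
\]
with equality at $\eta=\mu_i$. The remaining term $\ell_2(\eta,\mu_i)^2$ in \eqref{update} vanishes only there. So $(\mu_i)$ is an equilibrium on the ring, and neighbours are at distance $\lambda/n>0$.
\end{proof}

\section{Special Cases and Convergence Details}
\label{sec:special}

For a time-invariant symmetric matrix $\W$ we measure disagreement by
\[
E(t)=\sum_{i,j}w_{ij}\,\ell_2(\mu_i(t+1),\mu_j(t))^2 .
\]
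Using $\mu_i(t)$ as a competitor for $\mu_i(t+2)$ in \eqref{update} shows that $E(t+1)\le E(t)$.

\subsection{General Convergence Speeds}

\begin{proposition}\label{prop:speed}
Suppose $\Ric\ge K>0$, and let $\W$ be time-invariant and symmetric, with a connected graph of diameter $\delta$. If all initial measures have densities, with mean entropy $H=\frac1n\sum_i\int\rho_{i,0}\log\rho_{i,0}<\infty$, then
\[
\max_{i,j}\ \ell_2(\mu_i(t),\mu_j(t))^2\le\frac{4n\delta H}{\alpha K(t+1)} .
\]
\end{proposition}

\begin{proof}
Integrating \eqref{log} and summing over the agents shows that the total entropy falls by at least $KE(t)/2$ at step $t$. Entropy is nonnegative and $E$ is nonincreasing, so $(t+1)E(t)\le2nH/K$. A shortest path $i=i_0,i_1,\dots,j$ gives a chain $\mu_{i_0}(t),\mu_{i_0}(t+1),\mu_{i_1}(t),\mu_{i_1}(t+1),\dots,\mu_j(t)$. Its at most $2\delta$ links are distinct terms of $E(t)$. By Cauchy--Schwarz, $\ell_2(\mu_i(t),\mu_j(t))^2\le2\delta E(t)/\alpha$.
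\end{proof}

If each agent starts uniformly distributed on a ball of small radius $r$, then $H\le m\log(1/r)+C_M$. On the ring, any fixed accuracy is then reached in $O(n^2\log(1/r))$ steps, wherever the balls are centred. The next result gives the matching lower bound.

\begin{proposition}\label{prop:trap}
Let $c:\R/\mathbb Z\to M$ be a nonconstant closed geodesic in any closed manifold. There is $C\ge0$ such that the following holds on all sufficiently large rings. If each $\mu_i(0)$ is supported within $r$ of $c(i/n)$, then $\mu_i(t)$ is supported within $r(1+C/n^2)^t$ of $c(i/n)$, as long as this radius is at most $1/n$. If the sectional curvature is nonpositive near $c$, one may take $C=0$.
\end{proposition}

\begin{proof}
Three points $x_1,x_2,x_3$ within $O(1/n)$ of each other have a unique Fr\'echet mean $b$. It depends smoothly on them and solves $\sum_j\exp_b^{-1}x_j=0$ \cite{karcher,afsari}. By Jacobi field comparison, the derivative of $-\exp_b^{-1}x$ in $b$ is at least $(1-O(n^{-2}))I$, and its derivative in $x$ has operator norm at most $1+O(n^{-2})$. Both error terms can be omitted in nonpositive curvature. So $b$ is $(1+C/n^2)$-Lipschitz with respect to the largest displacement of the three points.

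The mean of $c((i-1)/n)$, $c(i/n)$ and $c((i+1)/n)$ is $c(i/n)$. A Wasserstein barycenter is concentrated on Fr\'echet means of points in the supports, since otherwise gluing the optimal couplings and moving to these means would lower its cost. Induction on $t$ finishes the proof.
\end{proof}

Every closed manifold has a closed geodesic, by the Lyusternik--Fet theorem. So under positive Ricci curvature, for $r\le n^{-2}$ and a small fixed accuracy, the worst-case synchronization time on the ring is
\[
\Theta\big(n^2\log(1/r)\big).
\]
The case $C=0$ shows that both geometric hypotheses of Theorem \ref{thm:topology} are needed. Densities can fail to synchronize on a smooth convex surface with a cylindrical band, which has $\Ric\ge0$. They can also fail on an analytic sphere of revolution with a negatively curved waist. These surfaces also serve as examples for point-valued agents in \cite{markdahl21}.

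\subsection{Convergence on the Circle}

By Theorem \ref{thm:topology}, the circle has twisted equilibria made of smooth densities. They disappear if the densities are bounded below.

\begin{proposition}\label{prop:circle}
Let $M=\R/\mathbb Z$, and let all initial densities take values in $[a,b]$ with $0<a\le b<\infty$. Under (C1) or (C2), all agents converge to a common measure. If $\W$ is also time-invariant and symmetric, with operator norm $\lambda<1$ on $\mathbf 1^\perp$, then
\[
E(t+1)\le\Big(1-\frac{a}{4b}(1-\lambda^2)\Big)E(t),
\]
and the convergence is exponential.
\end{proposition}

\begin{proof}
In Lemma \ref{lem:jacobian} we now have $A_j(s)=1+su_j''$. So (F3) and \eqref{balance} give $1/\bar\rho=\sum_jw_j/\rho_j(T_j)$, $\bar\mu$-a.e. Integrating against $\bar\mu$ shows that $\{\bar\rho>0\}$ has full volume. Hence the bounds $a,b$ hold for all time.

Each optimal map lifts to a nondecreasing map $x+u'(x)$ of $\R$, which is Lipschitz because of these bounds. Thus $u'$ is Lipschitz and periodic with mean zero, and $\int u''^2\ge4\pi^2\int u'^2$. Since $0<A(s)\le b/a$, we have $\Delta\ge(a/b)^2u''^2/6$. Also $Y_t\ge b^{-\beta}$. Together these give $\E|V_t|^2\le C_{a,b}\,\E[Y_{t+1}D_t]$, and Lemmas \ref{lem:particle} and \ref{lem:criterion} prove convergence.

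For the rate we use duality to prove a Polyak--\L ojasiewicz inequality, in the spirit of \cite{chewi}. Write $\mu_j=\mu_j(t)$ and $\nu_i=\mu_i(t+1)$. Choose Kantorovich potentials with
\[
u_{ij}(x)+\hat u_{ij}(y)+\tfrac12d(x,y)^2\ge0,\qquad \tfrac12\ell_2(\nu_i,\mu_j)^2=-\int u_{ij}\,d\nu_i-\int\hat u_{ij}\,d\mu_j .
\]
The optimal maps in the two directions are $x+u_{ij}'(x)$ and $y+\hat u_{ij}'(y)$. Put $G_j=\sum_iw_{ij}\hat u_{ij}$ and $g^2=\sum_j\int G_j'^2\,d\mu_j$. Using $(\mathrm{id}+G_j')_\#\mu_j$ as a competitor for $\mu_j(t+2)$ gives
\begin{equation}\label{descent}
E(t+1)\le\sum_{i,j}w_{ij}\int(\hat u_{ij}'-G_j')^2\,d\mu_j=E(t)-g^2 .
\end{equation}
Let $\sigma=\frac1n\sum_j\mu_j$, and let $\|\cdot\|_{-1}$ be the Hilbert norm dual to $\|f'\|_{L^2}$. We have $u_{ij}(x)+\hat u_{ij}(x)\ge0$. By \eqref{balance} and positivity of the densities, $\sum_jw_{ij}u_{ij}$ is constant. Therefore
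\[
\tfrac12E(t)\le\sum_j\int G_j\,d(\sigma-\mu_j)\le\frac{g}{\sqrt a}\Big(\sum_j\|\sigma-\mu_j\|_{-1}^2\Big)^{1/2}.
\]
The reciprocal density is affine along each transport ray, so the interpolants between $\nu_i$ and $\mu_j$ have density at most $b$. The identity $\int f\,d(\mu_j-\nu_i)=\int_0^1\!\int f'(x+su_{ij}')u_{ij}'\,d\nu_i\,ds$ then gives Loeper's bound $\|\nu_i-\mu_j\|_{-1}^2\le b\,\ell_2(\nu_i,\mu_j)^2$ \cite{loeper}. In a Hilbert space the weighted mean minimizes the weighted sum of squared distances, so
\[
bE(t)\ge\sum_j\|\mu_j-\sigma\|_{-1}^2-\sum_i\Big\|\sum_jw_{ij}(\mu_j-\sigma)\Big\|_{-1}^2\ge(1-\lambda^2)\sum_j\|\mu_j-\sigma\|_{-1}^2 .
\]
Hence $g^2\ge a(1-\lambda^2)E(t)/(4b)$, and \eqref{descent} gives the stated contraction. Since $\alpha\,\ell_2(\mu_i(t+1),\mu_i(t))^2\le E(t)$, the distance to the limit also decays exponentially.
\end{proof}

\subsection{Failure with Singular Measures}

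For uniqueness of barycenters, absolute continuity can be weakened to giving no mass to sets of dimension $m-1$ \cite{agueh}. In Theorem \ref{thm:positive} no dimension below $m$ is enough.

\begin{proposition}\label{prop:singular}
Let $M=SO(3)$ with a bi-invariant metric, and let $0<s<3$. There are a network satisfying (C1) and (C2), and initial measures giving mass $O(r^s)$ to every ball of radius $r$, for which the agents do not synchronize.
\end{proposition}

\begin{proof}
We compute on the double cover $S^3\subset\mathbb C^2$. Interacting measures will lie in a common small ball, so the computation descends to $SO(3)$. For a large integer $k$ let $\theta=2\pi/k$, and define isometries $h^\tau(z_1,z_2)=(e^{\mathrm i\tau\theta}z_1,e^{2\mathrm i\tau\theta}z_2)$, with $h=h^1$. For $a=(\phi,\zeta)\in\R\times\mathbb C$ and $0<\varepsilon\le1$ put
\[
x_\varepsilon(a)=\frac{(e^{\mathrm i\phi},\varepsilon\zeta)}{\sqrt{1+\varepsilon^2|\zeta|^2}} .
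\]
The points $x_\varepsilon(a)$ and $hx_\varepsilon(a)$ are at distance at least $\theta$. Their midpoint is $h^{1/2}x_{\kappa\varepsilon}(a)$, where $\kappa=\cos\theta/\cos(\theta/2)\in(0,1)$.

Take a small cube $Q$ centred at the origin of $\R\times\mathbb C$. Form a Cantor set by repeatedly keeping the eight corner cubes of ratio $q=8^{-1/s}<1/2$, and let $\sigma$ be its natural measure. Put $\nu_\varepsilon=(x_\varepsilon)_\#\sigma$. Then $\nu_1$ gives mass $O(r^s)$ to balls of radius $r$. We claim that, for all $\varepsilon$, the map $h$ induces the unique optimal coupling of $\nu_\varepsilon$ and $h_\#\nu_\varepsilon$.

For $b=(\psi,\omega)$, the cost $c_\varepsilon(a,b)=\frac12d(x_\varepsilon(a),hx_\varepsilon(b))^2$ equals
\[
\frac12\arccos^2\frac{\cos(\psi+\theta-\phi)+\varepsilon^2\,\mathrm{Re}(\bar\zeta e^{2\mathrm i\theta}\omega)}{\sqrt{(1+\varepsilon^2|\zeta|^2)(1+\varepsilon^2|\omega|^2)}} .
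\]
This is smooth in $(a,b,\theta,\varepsilon^2)$ for small $a,b,\theta$ and $\varepsilon^2\in[0,1]$, and $c_0=\frac12(\psi+\theta-\phi)^2$. We may therefore write
\[
c_\varepsilon=(1-\varepsilon^2)c_0+\varepsilon^2\big(\tfrac12|a-b|^2+e(a,b)\big),
\]
with $e$ smooth in the same variables. The mixed derivative $\partial_a\partial_be$ vanishes at $a=b=0$, $\theta=0$, for every $\varepsilon$. Choose $Q$ small and $k$ large so that its norm is at most $\eta=(1-2q)^2/48$ on $Q\times Q$, uniformly in $\varepsilon$.

For $a$ in the Cantor set, let $a^j$ be the centre of the generation-$j$ cube containing it, and let $l_j$ be the side of that cube. Put
\[
P(a)=\sum_{j\ge0}\big[e(a^j,a^{j+1})-e(a^j,a^j)\big].
\]
Suppose $a$ and $b$ last share a cube in generation $J$. In $P(b)-P(a)$ the terms with $j<J$ cancel. In each remaining bracket, replace the first argument of $e$ by $a$, at an error of at most $3\eta l_Jl_j$. The sums then telescope. Since $|a-b|\ge(1-2q)l_J$, we obtain
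\[
\big|e(a,b)-e(a,a)-P(b)+P(a)\big|\le12\eta\, l_J^2\le\tfrac14|a-b|^2 .
\]
Integrating against any coupling of $\sigma$ with itself shows that the diagonal coupling is the unique minimizer for $\frac12|a-b|^2+e$. It also minimizes $c_0$, by Jensen's inequality. This proves the claim. Consequently the unique midpoint of $\nu_\varepsilon$ and $h_\#\nu_\varepsilon$ is $h^{1/2}_\#\nu_{\kappa\varepsilon}$.

Now index $2k$ agents modulo $2k$. At time $t$, pair each $i\equiv t\pmod 2$ with $i+1$, using weights $1/2$. Initially, for even $i$, give agents $i-1$ and $i$ the measure $h^{i/2}_\#\nu_1$. By induction, at time $t$ agents $i-1$ and $i$ hold $h^{i/2}_\#\nu_{\kappa^t}$ for every $i\equiv t\pmod2$. So agents $i$ and $i+1$ are at distance at least $\theta$.
\end{proof}

\section{Discussion and Applications}
\label{sec:discussion}

In attitude estimation and camera networks, each agent's knowledge of a rotation is naturally a posterior density on $SO(3)$. Theorem \ref{thm:positive} says that such agents can be fused by \eqref{update} with no initialization step, no bound on the time between undirected contacts, and no tuning to the graph. The rule commutes with isometries, so it needs no common reference frame. Linear mixing of the measures also converges, but it retains every initial mode. Rule \eqref{update} averages locations, and for nearby Dirac masses it is ordinary Fr\'echet averaging.

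The proof also explains how a twisted state breaks. Positive curvature focuses the transport rays leaving a barycenter, so the barycenter must be less concentrated than the measures it averages. A twisted ring of densities therefore keeps spreading, which it cannot do indefinitely in finite volume. The price is that the agreed measure may be much wider than the initial ones. We do not claim that it is the barycenter of the initial measures.

Our results concern exact updates of densities. Propositions \ref{prop:speed} and \ref{prop:trap} show that a small initial blur costs only a logarithmic factor in time. Twisted Dirac states and Proposition \ref{prop:singular} show that the guarantee does not pass automatically to singular approximations.

\section{Concluding Remarks}
\label{sec:conclusion}

Wasserstein consensus with at least one initial density converges globally under positive Ricci curvature. Among analytic metrics of nonnegative Ricci curvature, an infinite fundamental group is the only obstruction to synchronization on uniformly connected networks.

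Two questions are left open. Theorem \ref{thm:topology} proves that the agents approach one another, but when the Ricci tensor is degenerate we have not shown that they approach a fixed measure. We also do not know whether Proposition \ref{prop:circle} extends to flat tori of higher dimension, where our argument does not preserve a lower bound on the densities.

\end{document}
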